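\documentclass[11pt, letterpaper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[margin=0.75in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\scvx}{\texttt{SCvx}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\core}{core}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Remarks on the Strong Convergence of Successive Convexification\\ without Sharp or Isolated Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

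\begin{abstract}
This note extends the strong convergence theorem of \citet{luo2024} for the trust-region algorithm {\scvx} from sharp minimizers to degenerate and nonisolated stationary points. For exact penalty problems with analytic data, we prove that the unmodified algorithm converges with finite length unless there are arbitrarily long chains of stationary points of equal cost, each minimizing the convex model of its predecessor. We show that such chains can prevent convergence, which disproves the original claim of \citet{mao2018}. We also prove that {\scvx} converges linearly for almost every linear perturbation of the cost.
\end{abstract}

\section{Introduction}

This note studies when the iterates of {\scvx} \cite{mao2018} converge to a single point, a property known as strong convergence. The algorithm minimizes an exact penalty function \cite{han1979} by linearizing the cost and the constraints and solving the resulting convex problem over a trust region. It is closely related to the successive linear programming method of \citet{zhang1985}, and its limit points are stationary; see also \citet{burke2018}.

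\citet[Section 3.2]{mao2018} claimed strong convergence under the Kurdyka--\L ojasiewicz (KL) inequality. \citet{luo2024} found an error in the proof. They recovered the conclusion when some limit point satisfies the linear independence constraint qualification (LICQ), strict complementarity, and a binding condition that activates as many constraints as there are variables. Such a point is a sharp minimizer, and the superlinear rate of \citet{zhang1989} applies to it. They left open both convergence and its rate under weaker conditions. We know of no later improvement of their theorem for this algorithm.

More is known about neighboring methods. Convergence of trust-region iterates for smooth objectives is studied in \cite{absil2005,noll2013}, and Gauss--Newton steps of least norm are analyzed at regular weak sharp minima in \cite{burke1995}. If the trust region is replaced by a quadratic proximal term, the iterates converge for tame data \cite{bolte2016,pauwels2016}, and error bounds give linear rates \cite{drusvyatskiy2018,uzun2025}. The proximal term forces the decrease in cost to dominate the squared step length, as required in \cite{attouch2013}. For {\scvx}, that inequality is false.

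We show that the original claim is also false, and we identify the obstruction. It is a \emph{flat chord}: a pair of stationary points of equal cost, the second of which minimizes the convex model built at the first. The main result, Theorem \ref{thm:main}, has two parts. The first is elementary and contains the theorem of \cite{luo2024}. The second proves convergence with finite length for analytic data, unless arbitrarily long chains of flat chords, or of their limits, start at the limit point. It requires no constraint qualification, complementarity, binding condition, or growth condition, and the limit point need not be isolated or a local minimizer. When the limiting level has finitely many stationary points, the absence of such chains is the exact first-order criterion (Theorem \ref{thm:converse}).

We then turn to rates. Under the hypotheses of the main result, we obtain a power rate for analytic data and a linear rate under quadratic growth (Corollary \ref{cor:rates}). For arbitrary data with locally Lipschitz derivatives and almost every linear perturbation of the cost, the iterates converge linearly with no hypothesis on the limit point (Theorem \ref{thm:generic}).

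\section{Counterexamples to Strong Convergence}

We first recall the algorithm. As in \cite{luo2024}, the objective and its convex model at $z$ are:
\[
J(z)=\psi(G(z)),\qquad L_z(d)=\psi\bigl(G(z)+\nabla G(z)d\bigr),
\]
where $\psi:\R^m\to\R$ is convex and $G:\R^n\to\R^m$ is $C^1$ with Jacobian $\nabla G$. In \cite[Section 3]{mao2018}, $G$ lists the cost and the constraint functions, and $\psi$ is the penalty:
\begin{equation}\label{eq:penalty}
\psi(a)=a_0+\sum_{i\in \mathcal E}\lambda_i|a_i|+\sum_{i\in\mathcal I}\lambda_i\max(0,a_i),\qquad \lambda_i>0.
\end{equation}
This function is \emph{polyhedral}, that is, a maximum of finitely many affine functions. A point $z$ is \emph{stationary} if $0\in\partial J(z):=\nabla G(z)^\top\partial\psi(G(z))$, or equivalently if $d=0$ minimizes $L_z$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the trust-region norm, which may be the $1$-, $2$-, or $\infty$-norm. The predicted decrease is:
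\[
\Delta(z,r)=J(z)-\min_{\|d\|\le r}L_z(d).
\]

Fix $0<\rho_0<\rho_1<\rho_2<1$, $\alpha,\beta>1$, and $r_l\ge0$. At the iterate $z^k$ with radius $r>0$, {\scvx} takes any minimizer $d$ of $L_{z^k}$ over $\|d\|\le r$ and forms the ratio:
\[
\rho=\frac{J(z^k)-J(z^k+d)}{\Delta(z^k,r)}=1-\frac{J(z^k+d)-L_{z^k}(d)}{\Delta(z^k,r)}.
\]
If $\rho<\rho_0$, the trial is repeated with radius $r/\alpha$. Otherwise it is accepted, and we set $d^k=d$, $r^k=r$, and $z^{k+1}=z^k+d^k$. The next radius is $r/\alpha$ if $\rho<\rho_1$, $r$ if $\rho_1\le\rho<\rho_2$, and $\beta r$ otherwise, raised to $r_l$ if it is smaller than $r_l$. The algorithm stops at a stationary iterate. We consider only infinite runs.

Strong convergence can fail in two ways, even for polynomial data, where the KL inequality always holds.
\begin{itemize}
\item The iterates can jump between isolated solutions. Example \ref{ex:jump} shows this for the penalty \eqref{eq:penalty}, from an open set of initial points and with unique subproblem solutions. It also shows that the binding condition in \cite{luo2024} cannot simply be replaced by second-order sufficiency.
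\item The iterates can drift along a continuum of solutions with steps that tend to zero. Example \ref{ex:drift} shows this for a quadratic $\psi$. It explains why the second part of Theorem \ref{thm:main} assumes that $\psi$ is polyhedral.
\end{itemize}

\begin{example}\label{ex:jump}
Consider, for $(x,y)\in\R^2$, the problem:
\[
\min\ g_0(y)=(y^2-1)^2\quad\text{subject to}\quad g_1(x)=x+x^2+x^3=0,\quad g_2(y)=y^4-6y^2-11\le0.
\]
The quartic $g_2$ is a classical example on which Newton's method has an attracting two-cycle. For any $\lambda>0$, the function $J=g_0+\lambda|g_1|+\lambda\max(0,g_2)$ is coercive, with global minimizers $(0,\pm1)$. The inequality is inactive at both points, and both satisfy LICQ and the second-order sufficient condition. Let the initial radius be at least $3$, and start in:
\[
W=\{(x,y)\mid 0<x<\epsilon,\ 0<|y|-1<\epsilon x\},
\]
where $0<\epsilon\le\min(1/10,\lambda)$ is so small that $\lambda(1-\epsilon)/(\lambda+22\epsilon)\ge\rho_1$.

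Take $(x,y)\in W$. By symmetry, assume $y=1+u$ with $u>0$. Then $0<g_0'(y)\le10u$ and $g_2'(y)\le-7$, so $g_0'(y)+\lambda g_2'(y)<0$. The model is separable, and these signs show that its unique global minimizer is $d=(-g_1/g_1',-g_2/g_2')$. This step leads to $(x^+,-1-u^+)$, where:
\[
x^+=\frac{x^2(1+2x)}{1+2x+3x^2}\in[x^2/2,\,x^2],\qquad u^+=\frac{u^2(3y^2+10y+11)}{4y(3-y^2)}\in(0,\,4u^2].
\]
Since $u^+<4\epsilon^2x^2\le\epsilon x^+$, the new point is in $W$. Also $u^+<u$, $|d_y|\le2.2$, and $\|d\|\le3$. We have $g_2<0$ on $W$, so the predicted decrease is $\lambda g_1(x)+g_0'(y)|d_y|\le(\lambda+22\epsilon)g_1(x)$. Since $g_1(x^+)\le g_1(x^2)\le\epsilon g_1(x)$, the actual decrease is at least $\lambda(1-\epsilon)g_1(x)$. Thus $\rho\ge\rho_1$: the step is accepted and the radius does not shrink. By induction, the iterates alternate between the two halves of $W$ and accumulate at both $(0,1)$ and $(0,-1)$.
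\end{example}

\begin{example}\label{ex:drift}
For $(x,y)\in\R\times\R^2$, put $c=|y|^2-1$, $G=(x^4-x^2,\,x,\,c)$, and $\psi(a)=a_0+a_1^2+a_2^2$. Then:
\[
J=x^4+c^2,\qquad L_{(x,y)}(d)=x^4+4x^3d_x+d_x^2+(c+2y^\top d_y)^2.
\]
The model attains its minimum $x^4-4x^6$ whenever $d_x=-2x^3$ and $2y^\top d_y=-c$. Suppose that $x>0$ is small and $0\le c\le2x^3$. The component of $d_y$ along $y$ then has length at most $x^3$. Choose the orthogonal component counterclockwise, so that $|d_y|^2=x^3$. The new point satisfies $x^+=x-2x^3$ and $c^+=x^3\le2(x^+)^3$, and its cost is $x^4-7x^6+O(x^8)$. Hence $\rho\ge1$.

For a sufficiently small initial $x$, these steps therefore form a run of {\scvx}. From $(x^+)^{-2}=x^{-2}+4+O(x^2)$ we get $x\sim(4k)^{-1/2}$ at iteration $k$. The vector $y$ turns by angles asymptotic to $(4k)^{-3/4}$, which tend to zero and have infinite sum. Every point of the circle $\{x=0,\ |y|=1\}$ is thus a limit point.
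\end{example}

\section{Proof of Strong Convergence}

Let $z^k$ be a run of {\scvx}. From here on we make the compactness assumption of \cite{luo2024}.

\begin{assumption}\label{as:compact}
The level set $K=\{z\mid J(z)\le J(z^0)\}$ is compact.
\end{assumption}

The values $J(z^k)$ decrease strictly to a limit $\bar J$. We write:
\[
e(z)=J(z)-\bar J,\qquad e_k=e(z^k)>0,\qquad \chi(z)=\Delta(z,1),\qquad \Sigma=\{z\mid e(z)=\chi(z)=0\}.
\]
The function $\chi$ is continuous and vanishes exactly at stationary points. So $\Sigma$ is the compact set of stationary points with cost $\bar J$. Convexity of $L_z$ gives:
\begin{equation}\label{eq:concave}
\Delta(z,r)\ge\min(1,r/t)\,\Delta(z,t)\qquad\text{for all }r,t>0.
\end{equation}
The acceptance test and the identity $L_{z^k}(d^k)-\bar J=e_k-\Delta(z^k,r^k)$ give:
\begin{equation}\label{eq:accept}
\rho_0\Delta(z^k,r^k)\le e_k-e_{k+1}\le e_k,\qquad |L_{z^k}(d^k)-\bar J|\le e_k/\rho_0.
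\end{equation}

Call a nonnegative sequence \emph{negligible} if, for some $a>0$, its $k$th term is at most $e_k^a$ for all large $k$. Since $e_k$ decreases to zero, this property is preserved by sums, positive powers, multiplication by bounded nonnegative sequences, and the shift $k\mapsto k+1$. The following lemma is the usual weak convergence argument (cf.\ \cite{burke2018}) with a quantitative addition.

\begin{lemma}\label{lem:weak}
Every limit point of $z^k$ lies in $\Sigma$. If $\chi$ is H\"older continuous on $K$, then $\chi(z^k)$ is negligible.
\end{lemma}

\begin{proof}
Write $\chi_k=\chi(z^k)>0$. Suppose that $\chi_k\ge\epsilon>0$ for all $k$. We have $J(z+d)-L_z(d)=o(\|d\|)$ uniformly for $z\in K$, and $\Delta(z^k,r)\ge\epsilon\min(1,r)$ by \eqref{eq:concave}. So every trial with radius below some fixed $\hat r>0$ has $\rho\ge\rho_1$. The radii are then bounded away from zero, and so is $e_k-e_{k+1}$ by \eqref{eq:accept}. This is impossible, so $\liminf\chi_k=0$.

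Given $k$, let $l>k$ be the first index with $\chi_l\le\chi_k/2$. By \eqref{eq:concave} and \eqref{eq:accept}:
\begin{equation}\label{eq:weak}
e_k\ge\frac{\rho_0\chi_k}{2}\sum_{j=k}^{l-1}\min(1,\|d^j\|)\ge\frac{\rho_0\chi_k}{2}\min(1,\|z^l-z^k\|).
\end{equation}
Since $\chi_k-\chi_l\ge\chi_k/2$ and $\chi$ is uniformly continuous on $K$, this forces $\chi_k\to0$. If $\chi$ is H\"older with exponent $a$, then $\|z^l-z^k\|\ge c\chi_k^{1/a}$ for a constant $c>0$, and \eqref{eq:weak} gives $\chi_k^{1+1/a}=O(e_k)$.
\end{proof}

Passing to the limit in the second part of \eqref{eq:accept} suggests the following definition.

\begin{definition}
A \emph{flat chord} from $z$ to $z'$ is an ordered pair of distinct points of $\Sigma$ with $L_z(z'-z)=\bar J$. For compact $X\subset\Sigma$, let $P(X)$ be the closure of the set of points of $X$ from which a flat chord leads to a point of $X$, and put:
\[
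\core(X)=X\cap P(X)\cap P(P(X))\cap\cdots.
\]
If $\psi$ is polyhedral, let $N$ be the closed set where $\psi$ is not differentiable, and put $\Sigma_N=\{z\in\Sigma\mid G(z)\in N\}$.
\end{definition}

A point lies outside $\core(X)$ if no flat chord starts near it, and more generally if it is removed after finitely many applications of $P$. For finite $X$, the core is nonempty exactly when $X$ contains a cycle of flat chords. The two minimizers in Example \ref{ex:jump} form such a cycle. Example \ref{ex:drift} has no flat chords, because the model at a point of the circle is minimal only on the tangent line.

To treat nonisolated points we assume that $G$ is subanalytic, which includes all real analytic maps and all semialgebraic $C^1$ maps. Its restriction to any compact ball is then globally subanalytic, or \emph{definable} for short. We use the following standard facts \cite{dries1996,valette2025}.
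\begin{itemize}
\item[(S1)] Semialgebraic sets are definable. So are sets and functions described by first-order formulas in definable data, such as closures, distances, derivatives, and partial minima. A definable subset of $\R$ is a finite union of points and intervals.
\item[(S2)] A definable family of nonempty sets has a definable selection.
\item[(S3)] A bounded definable function on $(0,t_0)$ equals, for small $t$, a convergent power series in $t^{1/q}$ for some integer $q\ge1$.
\item[(S4)] (\L ojasiewicz inequality) If $F$ and $H$ are continuous definable functions on a compact set and $H$ vanishes wherever $F$ does, then $|H|\le C|F|^a$ for some $C,a>0$. In particular, such functions are H\"older continuous.
\end{itemize}

The KL inequality bounds only the initial slope of $r\mapsto\Delta(z,r)$, and the model may level off at a nearby kink. The next lemma shows that a polyhedral model predicts almost the entire remaining decrease within a short distance. Following a worst point through the level sets is an idea of \citet{kurdyka1998}. Here the tangent to that curve supplies a step that controls all pieces of the model, active or not.

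\begin{lemma}\label{lem:model}
Let $\psi$ be polyhedral and $G$ subanalytic. There exist $\sigma_0\in(0,1/2]$ and $t_0\in(0,1)$ such that, for all $\sigma\in(0,\sigma_0]$ and all $z\in K$ with $0<e(z)<t_0$:
\begin{equation}\label{eq:model}
\Delta\bigl(z,e(z)^\sigma\bigr)\ge\bigl(1-e(z)^\sigma\bigr)e(z).
\end{equation}
\end{lemma}

\begin{proof}
Composing the affine pieces of $\psi-\bar J$ with $G$ gives finitely many $C^1$ functions $f_i$ with:
\[
e(z)=\max_if_i(z),\qquad L_z(d)-\bar J=\max_i\bigl(f_i(z)+\nabla f_i(z)d\bigr).
\]
For $z\in K$ with $e(z)>0$, consider the continuous definable function:
\[
\mu(z)=\min_{\|d\|\le1}\ \max\Bigl(\|d\|,\ \frac{L_z(d)-\bar J}{e(z)}\Bigr).
\]
The set $e(K)$ contains every $e_k$, so by (S1) it contains all small $t>0$. By (S2), there is a definable curve $z(t)$ that maximizes $\mu$ over the compact set $\{z\in K\mid e(z)=t\}$. Put $u_i(t)=t-f_i(z(t))\ge0$. By (S3), $z(t)$ and all the $u_i(t)$ are power series in $t^{1/q}$ for a common $q$.

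Take $d(t)=-tz'(t)$. Then $\|d(t)\|=O(t^{1/q})$. If $u_i(t)=\sum_{j\ge0}c_jt^{j/q}$, the chain rule gives:
\begin{equation}\label{eq:puiseux}
f_i(z(t))+\nabla f_i(z(t))d(t)=tu_i'(t)-u_i(t)=\sum_{j\ge0}c_j\Bigl(\frac jq-1\Bigr)t^{j/q}.
\end{equation}
Suppose that some $c_j$ with $j<q$ is nonzero. The first such coefficient is positive because $u_i\ge0$, so \eqref{eq:puiseux} is negative for small $t$. Otherwise \eqref{eq:puiseux} is $O(t^{1+1/q})$, because the term $j=q$ vanishes. Hence $\mu(z(t))=O(t^{1/q})$.

Set $\sigma_0=1/(2q)$. For small $t$, every $z\in K$ with $e(z)=t$ satisfies $\mu(z)\le\mu(z(t))\le t^{\sigma_0}\le t^\sigma$. Thus some $d$ with $\|d\|\le t^\sigma$ has $L_z(d)\le\bar J+t^{1+\sigma}$, which is \eqref{eq:model}.
\end{proof}

Lemma \ref{lem:model} yields a bound on the steps that holds whatever the radius. It takes the place of the missing sufficient decrease inequality.

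\begin{theorem}\label{thm:step}
Let $\psi$ be polyhedral and $G$ subanalytic. For every sufficiently small $\sigma>0$, there is a constant $C_\sigma$ such that:
\begin{equation}\label{eq:step}
\min\bigl(\|d^k\|,e_k^\sigma\bigr)\le C_\sigma\bigl(e_k^\sigma-e_{k+1}^\sigma\bigr)\qquad\text{for all large }k.
\end{equation}
\end{theorem}

\begin{proof}
For $\sigma\le\sigma_0$ and large $k$, Lemma \ref{lem:model} gives $\Delta(z^k,e_k^\sigma)\ge e_k/2$. Using concavity of $t^\sigma$, then \eqref{eq:accept} and \eqref{eq:concave}, we obtain:
\[
e_k^\sigma-e_{k+1}^\sigma\ge\sigma e_k^{\sigma-1}(e_k-e_{k+1})\ge\sigma\rho_0e_k^{\sigma-1}\min\Bigl(1,\frac{r^k}{e_k^\sigma}\Bigr)\frac{e_k}{2}=\frac{\sigma\rho_0}{2}\min(e_k^\sigma,r^k).
\]
Since $\|d^k\|\le r^k$, we may take $C_\sigma=2/(\sigma\rho_0)$.
\end{proof}

If $\|d^k\|$ is negligible, then \eqref{eq:step} telescopes for small $\sigma$ and the iterates converge. The next lemma describes the opposite case. It adapts the trapping argument of \cite{absil2005,attouch2013} to a trap whose size shrinks with $e_k$.

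\begin{lemma}\label{lem:trap}
Suppose that \eqref{eq:step} holds for every sufficiently small $\sigma>0$ and that $\|d^k\|$ is not negligible. Let $\varphi\ge0$ be Lipschitz on $K$. If $\varphi(z^k)\|d^k\|$ is negligible, then so is $\varphi(z^k)$.
\end{lemma}

\begin{proof}
Let $\ell$ be a Lipschitz constant of $\varphi$. Choose $\sigma$ and $k_0$ so that, for $k\ge k_0$, we have \eqref{eq:step} and:
\[
\varphi(z^k)\|d^k\|\le e_k^{2\sigma},\qquad e_k^{\sigma/2}\ge(1+\ell C_\sigma)e_k^\sigma.
\]
Suppose that $\varphi(z^k)\ge e_k^{\sigma/2}$ for some $k\ge k_0$. We show by induction that $\|d^l\|\le e_l^\sigma$ for every $l\ge k$. If this holds for the indices $k,\dots,l-1$, then summing \eqref{eq:step} gives $\|z^l-z^k\|\le C_\sigma e_k^\sigma$. Therefore:
\[
\varphi(z^l)\ge e_k^{\sigma/2}-\ell C_\sigma e_k^\sigma\ge e_k^\sigma\ge e_l^\sigma,
\]
and $\|d^l\|\le e_l^{2\sigma}/\varphi(z^l)\le e_l^\sigma$. This makes the steps negligible, a contradiction. Hence $\varphi(z^k)<e_k^{\sigma/2}$ for all $k\ge k_0$.
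\end{proof}

We can now prove the main result. In its second part, we apply Lemma \ref{lem:trap} once for each application of $P$.

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{as:compact} holds, and let $\bar z$ be a limit point of $z^k$.
\begin{itemize}
\item[(a)] If $\bar z$ is isolated in $\Sigma$ and no flat chord starts at $\bar z$, then $z^k\to\bar z$.
\item[(b)] If $\psi$ is polyhedral, $G$ is subanalytic, and $\bar z\notin\core(\Sigma_N)$, then $z^k\to\bar z$. Moreover, there exist $C,\sigma>0$ such that:
\begin{equation}\label{eq:length}
\|z^k-\bar z\|\le\sum_{j\ge k}\|z^{j+1}-z^j\|\le C\bigl(J(z^k)-J(\bar z)\bigr)^\sigma\qquad\text{for all large }k.
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
(a) We adapt the isolated limit point argument of \citet{more1983}. Choose a closed ball about $\bar z$ that contains no other point of $\Sigma$. If $z^k\not\to\bar z$, then by Lemma \ref{lem:weak} there is a limit point outside the ball. So, for infinitely many $k$, the point $z^k$ is in the ball and $z^{k+1}$ is not. Along a subsequence of these indices, $z^k\to\bar z$ and $z^{k+1}\to z'\in\Sigma\setminus\{\bar z\}$. By \eqref{eq:accept}, $L_{\bar z}(z'-\bar z)=\bar J$. This is a flat chord from $\bar z$, a contradiction.

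(b) It suffices to show that $\|d^k\|$ is negligible, since summing \eqref{eq:step} then gives convergence and \eqref{eq:length}. Suppose that it is not. Put $X_0=\Sigma_N$ and $X_{j+1}=P(X_j)$. These sets are compact and, by (S1), definable. Let:
\[
\delta_j(z)=\min\bigl(1,\dist(z,X_j)\bigr),\qquad \nu(z)=\min\bigl(1,\dist(G(z),N)\bigr),
\]
where distances are Euclidean and the distance to the empty set is $+\infty$. These functions are Lipschitz and definable on $K$. We prove by induction on $j$ that $\delta_j(z^k)$ is negligible.

First, let $j=0$. Choose $\Lambda>0$ with $|\nabla G(z)d|\le\Lambda\|d\|$ for $z\in K$, and put $t_k=\min(\nu(z^k)/\Lambda,\|d^k\|)$. A polyhedral function is affine on any open ball that misses $N$. Hence $L_{z^k}$ is affine on $\{\|d\|\le t_k\}$, and $\Delta(z^k,\cdot)$ is linear on $[0,t_k]$. If $k$ is large and $t_k>e_k^{\sigma_0}$, then \eqref{eq:accept} and Lemma \ref{lem:model} give:
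\[
\frac{e_k}{\rho_0}\ge\Delta(z^k,t_k)=\frac{t_k}{e_k^{\sigma_0}}\Delta(z^k,e_k^{\sigma_0})\ge\frac12t_ke_k^{1-\sigma_0}.
\]
So $t_k\le2e_k^{\sigma_0}/\rho_0$ for all large $k$. Since $\nu(z^k)$ and $\|d^k\|$ are bounded, their product is $O(t_k)$ and thus negligible. By Lemma \ref{lem:trap}, $\nu(z^k)$ is negligible. By (S4) and Lemma \ref{lem:weak}, so is $\chi(z^k)$. The function $|e|+\chi+\nu$ vanishes on $K$ only at points of $X_0$, so (S4) shows that $\delta_0(z^k)$ is negligible.

Next, suppose that $\delta_j(z^k)$ is negligible. On $K\times K$, define:
\[
F(z,z')=\delta_j(z)+\delta_j(z')+|L_z(z'-z)-\bar J|,\qquad H(z,z')=\delta_{j+1}(z)\,\|z'-z\|.
\]
If $F(z,z')=0$, then either $z=z'$ or $(z,z')$ is a flat chord within $X_j$, in which case $z\in X_{j+1}$. Either way $H(z,z')=0$. Thus $H\le CF^a$ by (S4). The sequence $F(z^k,z^{k+1})$ is negligible by the induction hypothesis and \eqref{eq:accept}. Hence $\delta_{j+1}(z^k)\|d^k\|$ is negligible, and Lemma \ref{lem:trap} completes the induction.

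Negligible sequences tend to zero, so $\delta_j(\bar z)=0$ for every $j$. This means that $\bar z\in\core(\Sigma_N)$, a contradiction.
\end{proof}

\begin{remark}
The hypotheses of \cite[Theorem 4]{luo2024} give $J(z)\ge\bar J+\gamma\|z-\bar z\|$ near $\bar z$ and $L_{\bar z}(d)\ge\bar J+\gamma\|d\|$ for all $d$, with $\gamma>0$. The first inequality isolates $\bar z$ in $\Sigma$, and the second excludes flat chords from $\bar z$. That theorem is therefore a special case of (a).

Part (b) can be checked without counting active constraints. Consider a control problem with analytic data, penalty \eqref{eq:penalty}, a fixed initial state, dynamics $x_{i+1}=f(x_i,u_i)$, and control bounds $c(u_i)\le0$ with $c$ strictly convex. Other constraints are allowed. Suppose that the points of $\Sigma$ are feasible. Suppose also that every multiplier at $\bar z$, meaning every $y\in\partial\psi(G(\bar z))$ with $\nabla G(\bar z)^\top y=0$, is positive on all the control bounds. Since $\partial\psi$ is bounded and has closed graph, the same holds at every $z\in\Sigma$ near $\bar z$. If $(z,z')$ were a flat chord, a multiplier at $z$ would also be a subgradient of $\psi$ at $G(z)+\nabla G(z)(z'-z)$. Positivity would give:
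\[
c(u_i)+\nabla c(u_i)(u_i'-u_i)\ge0\ge c(u_i').
\]
Strict convexity forces $u_i'=u_i$ for all $i$, and the dynamics force $z'=z$. So no flat chord starts near $\bar z$, and (b) applies. One saturated bound per time step suffices, whatever the dimension of the control.
\end{remark}

Flat chords are determined by $\psi$ and by the values and Jacobians of $G$ on $\Sigma$. By Theorem \ref{thm:main}, an empty core guarantees convergence for every subanalytic problem that shares these data. For finite $\Sigma$ and the penalty \eqref{eq:penalty}, the converse is also true.

\begin{theorem}\label{thm:converse}
Let $\psi$ be the penalty \eqref{eq:penalty} and $n\ge2$. Suppose that $\Sigma$ is finite and $\core(\Sigma_N)\ne\emptyset$. Then there is a semialgebraic $C^2$ map $\tilde G$, with the same values and Jacobians as $G$ on $\Sigma$, such that $\psi\circ\tilde G$ is coercive and its set of global minimizers is $\Sigma$. For any algorithm parameters and any initial radius larger than the diameter of $\Sigma$ in the norm $\|\cdot\|$, some run of {\scvx} on $\psi\circ\tilde G$ has at least two limit points, all in $\Sigma$.
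\end{theorem}

\begin{proof}
Let $z_1,\dots,z_p$ be distinct points of $\Sigma_N$ that form a cycle of flat chords, with indices taken modulo $p\ge2$. Put $a_i=G(z_i)$, $A_i=\nabla G(z_i)$, and $d_i=z_{i+1}-z_i$. Let $\mathbf c$ be the unit vector of the cost coordinate, so that $\psi(a+s\mathbf c)=\psi(a)+s$.

Choose $y_i\in\partial\psi(a_i)$ with $y_i^\top A_i=0$. Since $a_i\in N$, there is a second subgradient $\hat y_i\ne y_i$. Both have cost coordinate $1$, so they are linearly independent. Hence some $w_i$ satisfies $y_i^\top w_i=0$ and $\hat y_i^\top w_i=1$. Choose a Euclidean unit vector $v_i\perp d_i$, with its sign such that $\hat y_i^\top A_iv_i\ge0$. For small $|t|$, define:
\[
D_i(t)=d_i+t^3v_{i+1}-tv_i,\qquad b_i(t)=-\frac{t^3A_iv_{i+1}+\bigl(t^2+2t\,v_i^\top D_i(t)\bigr)w_i}{d_i^\top D_i(t)}.
\]
Then $b_i(0)=0$ and $y_i^\top b_i(t)=0$. For small $h$, with $t=v_i^\top h$, set:
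\[
\tilde G(z_i+h)=a_i+A_ih+t^2w_i+(d_i^\top h)\,b_i(t)+\bigl(|h-tv_i|^2+\max(0,-t)^3\bigr)\mathbf c.
\]
This map has value $a_i$ and Jacobian $A_i$ at $z_i$. The subgradient inequalities for $y_i$ and $\hat y_i$ give, respectively:
\begin{equation}\label{eq:lower}
\psi(\tilde G(z_i+h))\ge\bar J+|h-tv_i|^2+\max(0,-t)^3,\qquad \psi(\tilde G(z_i+tv_i))\ge\bar J+t^2\quad(t\ge0).
\end{equation}
So $z_i$ is a strict local minimizer. Near each remaining $z\in\Sigma$, set $\tilde G(z+h)=G(z)+\nabla G(z)h+|h|^2\mathbf c$. By stationarity, $z$ is a strict local minimizer too.

To define $\tilde G$ globally, choose $\eta>0$ so that the closed Euclidean balls of radius $3\eta$ about the points of $\Sigma$ are disjoint and the above holds on them. Multiply each local map by a semialgebraic $C^2$ cutoff that is supported in its ball and equals $1$ on the concentric ball of radius $2\eta$. Sum these maps and add:
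\[
R\prod_{z\in\Sigma}\max\bigl(0,|\cdot-z|^2-\eta^2\bigr)^3\,\mathbf c.
\]
The product vanishes on the balls of radius $\eta$, is bounded away from zero outside those of radius $2\eta$, and is coercive. For large $R$, the function $\psi\circ\tilde G$ is therefore coercive and exceeds $\bar J$ outside $\Sigma$.

At $z_i+tv_i$ with small $t>0$, we have $\tilde G=a_i+tA_iv_i+t^2w_i$ and $\nabla\tilde G=A_i+2tw_iv_i^\top+b_i(t)d_i^\top$. The subgradient inequality for $y_i$ shows that the model is everywhere at least $\bar J$. By the choice of $b_i$, we have $\tilde G+\nabla\tilde G\,D_i(t)=a_i+A_id_i$, where $\psi$ equals $\bar J$ because the chord is flat. So $D_i(t)$ solves the subproblem, and it leads to $z_{i+1}+t^3v_{i+1}$. The predicted decrease is at least $t^2$ by \eqref{eq:lower}, and the new cost is $\bar J+O(t^3)$. Hence $\rho=1-O(t)\ge\rho_1$, and the radius does not shrink. Repeating this step gives a run whose limit points are $z_1,\dots,z_p$.
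\end{proof}

\section{Proof of Convergence Rates}

In this section we add the following assumption.

\begin{assumption}\label{as:lipschitz}
The Jacobian $\nabla G$ is locally Lipschitz.
\end{assumption}

Then $\chi$ is Lipschitz on $K$, and there exists $M>0$ such that:
\begin{equation}\label{eq:taylor}
|J(z+d)-L_z(d)|\le M\|d\|^2\qquad\text{for }z\in K,\ \|d\|\le1.
\end{equation}
Let $s(z)$ be the least dual norm of an element of $\partial J(z)$. By convex duality, $s(z)=\max_{\|u\|\le1}(-J'(z;u))=\sup_{t>0}\Delta(z,t)/t$. We say that $J$ has \emph{KL exponent} $\theta\in[1/2,1)$ at $\bar z$ if, for some $\kappa>0$:
\begin{equation}\label{eq:KL}
s(z)\ge\kappa\bigl(J(z)-J(\bar z)\bigr)^\theta\qquad\text{for all $z$ near $\bar z$ with }J(z)>J(\bar z).
\end{equation}
To pass from slopes to predicted decreases, we use the variational argument of \citet{dil2021}.

\begin{lemma}\label{lem:ekeland}
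Let $z\in K$, $0<t\le1$, and $D=\Delta(z,t)+Mt^2$. There is a point $x$ with $\|x-z\|\le t/2$, $J(x)\ge J(z)-D$, and $s(x)\le2D/t$.
\end{lemma}

\begin{proof}
By \eqref{eq:taylor}, $J\ge J(z)-D$ on the ball of radius $t$ about $z$. Let $x$ minimize $J+(2D/t)\|\cdot-z\|$ over this ball. Comparison with $z$ gives $\|x-z\|\le t/2$. So $x$ is an interior minimizer, and $J'(x;u)\ge-(2D/t)\|u\|$ for all $u$.
\end{proof}

We next show that the values decrease at the rates familiar from proximal methods \cite{attouch2009}, whether or not the iterates converge.

\begin{theorem}\label{thm:values}
Suppose that Assumptions \ref{as:compact} and \ref{as:lipschitz} hold and that $J$ has KL exponent $\theta$ at every limit point. If $\theta=1/2$, then $e_k\to0$ Q-linearly. If $\theta>1/2$, then $e_k=O(k^{-1/(2\theta-1)})$.
\end{theorem}

\begin{proof}
By compactness, \eqref{eq:KL} holds with a single $\kappa$ on a neighborhood of the set of limit points. Put $c_1=\min\bigl(2/\kappa,\,(1-\rho_1)\kappa/(8M)\bigr)$. Let $k\ge k_0$ with $k_0$ large, and let $0<t\le c_1e_k^\theta$. Apply Lemma \ref{lem:ekeland} at $z^k$. The resulting point $x$ lies in that neighborhood.

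If $D\le e_k/2$, then $e(x)\ge e_k/2$, so $2D/t\ge s(x)\ge\kappa e_k^\theta/2$. If $D>e_k/2$, then $D>\kappa te_k^\theta/4$, because $c_1\le2/\kappa$ and $e_k^{2\theta}\le e_k$. In both cases $D\ge\kappa te_k^\theta/4$. Since $Mt^2\le(1-\rho_1)\kappa te_k^\theta/8$, we obtain:
\begin{equation}\label{eq:cauchy}
\Delta(z^k,t)\ge\kappa te_k^\theta/8,\qquad Mt^2\le(1-\rho_1)\Delta(z^k,t).
\end{equation}
Thus a trial at $z^k$ with radius at most $c_1e_k^\theta$ has $\rho\ge\rho_1$, and any reduction of the radius at iteration $k$ leaves it above $c_1e_k^\theta/\alpha$. Choose $c\in(0,c_1/\alpha]$ so that the first trial radius at iteration $k_0$ is at least $ce_{k_0}^\theta$. Since $e_k$ decreases, induction gives $r^k\ge ce_k^\theta$ for all $k\ge k_0$.

By \eqref{eq:accept} and \eqref{eq:cauchy}, $e_k-e_{k+1}\ge c'e_k^{2\theta}$ with $c'=\rho_0\kappa c/8$. This proves the claim for $\theta=1/2$. For $\theta>1/2$, convexity of $t^{1-2\theta}$ gives $e_{k+1}^{1-2\theta}-e_k^{1-2\theta}\ge(2\theta-1)c'$, and we sum over $k$.
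\end{proof}

Combining this with Theorem \ref{thm:main} gives rates for the iterates.

\begin{corollary}\label{cor:rates}
Suppose that Assumptions \ref{as:compact} and \ref{as:lipschitz} hold, and let $\bar z$ be a limit point of $z^k$.
\begin{itemize}
\item[(i)] Under the hypotheses of Theorem \ref{thm:main}(b), $\|z^k-\bar z\|=O(k^{-\gamma})$ for some $\gamma>0$. If $J$ has KL exponent $1/2$ at $\bar z$, the convergence is R-linear.
\item[(ii)] Let $\psi$ and $G$ be subanalytic, with $\psi$ not necessarily polyhedral. If $J$ has KL exponent $1/2$ at every limit point and $\bar z\notin\core(\Sigma)$, then $z^k\to\bar z$ R-linearly.
\item[(iii)] Let $\psi$ be polyhedral and $G$ be $C^2$. If $J(z)\ge J(\bar z)+c\|z-\bar z\|^2$ near $\bar z$ for some $c>0$, and no flat chord starts at $\bar z$, then $z^k\to\bar z$ R-linearly.
\end{itemize}
\end{corollary}

\begin{proof}
(i) The set $K$ is a neighborhood of $\bar z$, and Lemma \ref{lem:model} gives $s(z)\ge e(z)^{1-\sigma_0}/2$ when $e(z)>0$ is small. So $J$ has KL exponent $1-\sigma_0$ at $\bar z$. Both claims follow from Theorem \ref{thm:values} and \eqref{eq:length}.

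(ii) Theorem \ref{thm:values} gives $e_{k+1}\le qe_k$ for some $q\in(0,1)$ and all large $k$. Hence \eqref{eq:step} holds with $C_\sigma=1/(1-q^\sigma)$, and Lemma \ref{lem:trap} is available. Repeat the proof of Theorem \ref{thm:main}(b) with $X_0=\Sigma$. The case $j=0$ now follows from Lemma \ref{lem:weak} and (S4) applied to $|e|+\chi$. The induction step does not use polyhedrality. We obtain \eqref{eq:length}, and with it the rate.

(iii) Quadratic growth isolates $\bar z$ in $\Sigma$, so $z^k\to\bar z$ by Theorem \ref{thm:main}(a), and $\|z^k-\bar z\|=O(\sqrt{e_k})$. It remains to check that $J$ has KL exponent $1/2$ at $\bar z$. Implications of this kind are studied in \cite{li2023}; we give a direct proof. Let $z=\bar z+h$ with $h\ne0$ small, and write $e=e(z)$, so that $\|h\|^2=O(e)$. The set $S=\{u\mid L_{\bar z}(u)\le\bar J\}$ is a polyhedron containing $0$. By Hoffman's bound \cite{hoffman1952}, $\dist(h,S)\le C\max(0,L_{\bar z}(h)-\bar J)$, and this is $O(e)$ by \eqref{eq:taylor}. Write $h=u+w$ with $u\in S$ and $\|w\|=O(e)$. In the Taylor expansion of $G(z)-\frac12\nabla G(z)h$ the second-order terms cancel. So, for $d=-(h+w)/2$:
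\[
G(z)+\nabla G(z)d=G(\bar z)+\tfrac12\nabla G(\bar z)u+o(e).
\]
Since $u/2\in S$, we get $L_z(d)\le\bar J+o(e)$. As $\|d\|=O(\sqrt e)$, it follows that $s(z)\ge(e-o(e))/\|d\|\ge\kappa\sqrt e$ for some $\kappa>0$.
\end{proof}

Finally, we remove all hypotheses on the limit point for generic problems. For $v\in\R^n$, let $J_v(z)=J(z)-v^\top z$. This is again a composite function, with model $L_z(d)-v^\top(z+d)$. Generic regularity of critical points under such perturbations is established for semialgebraic functions by \citet{dil2016}. We do not assume semialgebraicity, and use instead the parametrization of \citet{minty1962}, as in Mignot's theorem on monotone operators. We also need distinct stationary points to have distinct costs.

\begin{theorem}\label{thm:generic}
Let $\psi$ be any finite convex function, and suppose that Assumption \ref{as:lipschitz} holds. For Lebesgue almost every $v\in\R^n$, every run of {\scvx} on $J_v$ that satisfies Assumption \ref{as:compact} converges R-linearly to a stationary point of $J_v$.
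\end{theorem}

\begin{proof}
Since $\R^n$ is an increasing union of countably many open balls, we may fix one such ball $B$ and consider only runs with $K\subset B$. Let $\Gamma=\{(z,v)\mid z\in B,\ v\in\partial J(z)\}$. The quadratic bound on the model error and convexity of $L_z$ give a constant $M_B$ with:
\begin{equation}\label{eq:weakconvex}
J(z')\ge J(z)+v^\top(z'-z)-M_B|z'-z|^2\qquad\text{for }(z,v)\in\Gamma,\ z'\in B.
\end{equation}

First, we show that stationary points are generically stable. To $(z,v)\in\Gamma$ associate $w=v+(2M_B+1)z$. Adding \eqref{eq:weakconvex} for two pairs in $\Gamma$ gives $(w'-w)^\top(z'-z)\ge|z'-z|^2$, so $|z'-z|\le|w'-w|$. Hence $v=V(w)$ for a Lipschitz map $V$, which we extend to $\R^n$. By Rademacher's theorem and the area formula \cite{evans1992}, the points where $V$ has no invertible derivative are mapped onto a null set $E_1$.

Let $(z,v)\in\Gamma$ with $v\notin E_1$. Then $|w'-w|\le C|V(w')-v|$ for $w'$ near $w$. Consequently, for all large integers $j$:
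\begin{equation}\label{eq:calm}
|z'-z|\le j|v'-v|\qquad\text{whenever }(z',v')\in\Gamma,\ |z'-z|\le1/j.
\end{equation}
Indeed, if $|v'-v|\le1/j$ then $w'$ is near $w$, and otherwise the inequality is trivial. Applying \eqref{eq:weakconvex} at both pairs in \eqref{eq:calm}, we find:
\begin{equation}\label{eq:valuegap}
|J_v(z')-J_v(z)|\le(j+M_Bj^2)|v'-v|^2.
\end{equation}
Since $v'-v$ ranges over $\partial J_v(z')$, the function $J_v$ has KL exponent $1/2$ at $z$.

Next, let $E_2$ be the set of $v\notin E_1$ for which $J_v$ has two stationary points in $B$ with equal cost. Fix $j$ and two disjoint balls $B_1,B_2$ with rational centers and radii and with diameters at most $1/j$. Let $E$ be the set of $v$ for which there are pairs $(z_i,v)\in\Gamma$, $i=1,2$, that satisfy \eqref{eq:calm}, with $z_i\in B_i$ and $J_v(z_1)=J_v(z_2)$. Countably many such sets cover $E_2$. For $v,v'\in E$ with corresponding points $z_i,z_i'$, inequalities \eqref{eq:calm} and \eqref{eq:valuegap} give:
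\[
J_{v'}(z_i')=J_v(z_i)-(v'-v)^\top z_i+O(|v'-v|^2),\qquad i=1,2.
\]
Subtracting yields $(v'-v)^\top(z_1-z_2)=O(|v'-v|^2)$, where $z_1\ne z_2$. So the part of $E$ within distance $t$ of $v$ lies in a slab of width $O(t^2)$, and $E$ has outer density zero at each of its points. By the Lebesgue density theorem $E$ is null, and so is $E_2$.

Now take $v\notin E_1\cup E_2$, and let $\Sigma$, $e_k$, $\chi$, and $s$ refer to a run on $J_v$. Then $\Sigma$ is a single point $\bar z$, so $z^k\to\bar z$. By Theorem \ref{thm:values}, $e_k\to0$ Q-linearly. By Lemma \ref{lem:weak}, $t_k=\chi(z^k)^{1/2}$ is negligible, so it tends to zero R-linearly. For large $k$, Lemma \ref{lem:ekeland} with $t=t_k$ gives $x^k$ with $\|x^k-z^k\|\le t_k/2$ and $s(x^k)\le2(1+M)t_k$. By \eqref{eq:calm}, $\|x^k-\bar z\|=O(t_k)$. Therefore $\|z^k-\bar z\|=O(t_k)$.
\end{proof}

\begin{remark}
Theorem \ref{thm:converse} concerns finite $\Sigma$, and its run, like that of Example \ref{ex:drift}, may select one of several subproblem solutions. We do not claim that the condition on the core is necessary when $\Sigma$ is infinite. Lemma \ref{lem:model} still restricts how convergence can fail in that case. For polyhedral $\psi$ and subanalytic $G$, a late step with $\|d^k\|\ge e_k^{\sigma_0}$ satisfies $e_{k+1}\le(1-\rho_0+o(1))e_k$. So if $\liminf e_{k+1}/e_k>1-\rho_0$, the steps are negligible and \eqref{eq:length} holds with no condition on flat chords. The iterates can fail to converge only if the remaining cost gap contracts by a fixed factor infinitely often.
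\end{remark}

\end{document}
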